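# Exact Efficiency Bounds for Local Polynomial Estimation in the Errors-in-Variables Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the local polynomial estimator of Delaigle, Fan and Carroll (2009) can be improved at an interior point. The measurement error density is assumed known, ordinary smooth and regular away from the origin. Under regularity conditions on the response, we find the exact local asymptotic minimax half-length of an equal-tailed confidence interval for the regression function or a derivative. If the regression errors are only assumed to have conditional mean zero, the estimator, with a suitable kernel, is efficient when the design density is less smooth than the regression function. Otherwise it is efficient if and only if an explicit inequality holds. If the regression errors are independent of the covariate and have a smooth positive density, a different bound applies, which is the same whether or not that density is known. In this model the estimator is typically inefficient even for normal errors, and the loss can be arbitrarily large. At one point of an example studied by its authors, its asymptotic variance can be divided by more than 25 without changing its asymptotic bias.

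**Keywords:** Control variates, Corrected score, Deconvolution, Local polynomial, Measurement errors, Minimax efficiency, Nonparametric regression.

## 1 Introduction

Local polynomial estimators owe part of their standing to an optimality property. When the covariate is observed, the local linear estimator with a suitable kernel is asymptotically minimax among linear smoothers, and nearly minimax among all estimators (Fan, 1993). Delaigle, Fan and Carroll (2009), henceforth DFC, extended local polynomial estimators to contaminated covariates and showed that the bias is unchanged. What is known about the optimality of their estimator concerns its rate. The purpose of this paper is to find the best possible constant, and to construct estimators that reach it.

We observe an i.i.d. sample $(W_1,Y_1),\dots,(W_n,Y_n)$ from the model
$$Y=m(X)+\eta,\qquad W=X+U,\qquad E(\eta\mid X)=0,$$
where $X$ has an unknown density $f_X$, and $U$ has a known density $f_U$ and is independent of $(X,Y)$. The target is $m^{(\nu)}(x)$. For ordinary smooth $U$, the asymptotic variance in Theorem 3.1 of DFC depends on the law of $(X,Y)$ through the factor
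$$V_0=\frac{f_W(x)}{f_X^2(x)}\,(v+\Delta^2),\qquad v=\operatorname{var}(Y\mid W=x),\quad \Delta=E(Y\mid W=x)-m(x).\tag{1.1}$$
Two parts of $V_0$ have no error-free counterpart. One is $\Delta^2$, the squared bias of the naive regression. The other is the spread of $m(X)$ given $W=x$, which is contained in $v$.

We show when each part is unavoidable. If only $E(\eta\mid X)=0$ is assumed, the efficient factor is $V_0$ when $f_X$ is less smooth than $m$, and is $f_W(x)v/f_X^2(x)$ when $f_X$ is smoother. We also solve the case of equal smoothness. Thus $\Delta^2$ is the exact price of design adaptivity.

If $\eta$ is independent of $X$, much more can be gained, however rough the design. The fine structure of $m$ near $x$ is visible only through observations whose $X_i$ is close to $x$. Other observations with $W_i$ close to $x$ contribute noise, and many of them can be recognized because $Y_i$ is far from $m(x)$. Suppose that $\eta\sim N(0,\sigma^2)$, that $m$ is strictly monotone with a continuous nonzero derivative near $x$, and that $f_U(0)>0$. Then the efficient factor is of order $\sigma^3$ as $\sigma\to0$, whereas $V_0$ stays bounded away from zero.

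Optimal rates in this problem go back to Fan and Truong (1993); see also Comte and Taupin (2007). Delaigle and Hall (2006) study the choice of kernel. Huang and Zhou (2017) deconvolve a local polynomial fit of $Y$ on $W$, a construction related to our first correction, and Zhou and Huang (2016) localize in $Y$ to estimate conditional modes. Sharp bounds are available for some density deconvolution problems (Butucea and Tsybakov, 2008) and for parametric regression (Bickel and Ritov, 1987; Tsiatis and Ma, 2004). We know of none for the problem treated here.

Several of our tools are borrowed. The extremal problem in our bound, with its duality and scaling, follows the white noise theory of Donoho and Low (1992), Donoho (1994) and Armstrong and Kolesár (2018). Corrected scores are due to Stefanski (1989) and Nakamura (1990). Adaptation to the regression error density in the error-free case was studied by Linton and Xiao (2007) and by Young, Shah and Samworth (2026), from whom we take the idea of centering a score on a wider window.

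## 2 Methodology

We first write the estimator of DFC as the solution of corrected score equations. We then add terms that reduce its variance.

### 2.1 The local polynomial estimator

Write $\phi_F(t)=\int e^{itu}F(u)\,du$, let $\phi_U=\phi_{f_U}$, and let $C_c^\infty$ be the set of real smooth functions with compact support. For $F\in C_c^\infty$ put
$$F^\sharp(w)=\frac1{2\pi}\int e^{-itw}\,\frac{\phi_F(t)}{\phi_U(-t)}\,dt .$$
Then $E\{F^\sharp(W)\mid X,Y\}=F(X)$, even if $F$ depends on $Y$. For $N\in C_c^\infty$, a bandwidth $b$, a smooth function $g$ and a polynomial $Q$, define
$$\Psi_b(N,g,Q)=\frac1n\sum_{i=1}^n\Big[\frac1b N\Big(\frac{\cdot-x}{b}\Big)\,g\{Y_i-Q(\cdot)\}\Big]^\sharp(W_i).\tag{2.1}$$
This is unbiased for the same average computed from the unobserved $X_i$. We omit $Q$ when $g=1$, and write $\iota$ for the identity function.

Let $K\in C_c^\infty$ have a nonsingular moment matrix $S=(\int u^{j+l}K)_{0\le j,l\le p}$. We do not require $K$ to be symmetric, positive or normalized. The estimator of DFC is $\widehat m^{(\nu)}(x)=\widehat Q^{(\nu)}(x)$, where the polynomial $\widehat Q$ of degree $p$ solves
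$$\Psi_h(u^jK,\iota,\widehat Q)=0,\qquad j=0,\dots,p.\tag{2.2}$$
Its equivalent kernel is $K_1(u)=\nu!\,e_{\nu+1}^\top S^{-1}(1,u,\dots,u^p)^\top K(u)$. This belongs to the set $\mathcal K_1$ of functions in $C_c^\infty$ with $\int u^lK_1=\nu!\,1(l=\nu)$ for $0\le l\le p$.

### 2.2 Two corrections

The first correction uses smoothness of the design. Suppose that $m$ has $s=p+1$ bounded derivatives and that $f_X$ has $\gamma$. If $\gamma\ge s$, let $\mathcal K_2$ be the set of functions in $C_c^\infty$ whose moments of order less than $\gamma$ vanish. If $\gamma<s$, let $\mathcal K_2=\{0\}$. For $K_2\in\mathcal K_2$, the statistic $\Psi_h(K_2,1)$ has a small mean and is correlated with $\widehat m^{(\nu)}(x)$.

The second correction uses independence of $\eta$ and $X$. For $\chi\in C_c^\infty$ put
$$\chi^\perp=\chi-E\chi(\eta)-\iota\,E\chi'(\eta).$$
Then $E\chi^\perp(\eta+t)=O(t^2)$. Consequently $\Psi_h(N,\chi^\perp,Q)$ has a negligible mean for every design, as soon as $Q$ is a rough approximation to $m$.

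The two expectations in $\chi^\perp$ are estimated on a wider window, of width $H=h^{2/3}$. Set aside two subsamples, each of size $\lceil n/\ln n\rceil$, and fix a probability density $K_0\in C_c^\infty$. Let $\widetilde Q$ solve (2.2) on the first subsample, with kernel $K_0$ and bandwidth $H$. On the second subsample, compute $\widetilde\Psi(g)=\Psi_H(K_0,g,\widetilde Q)$ and
$$\widehat a_1=\frac{\widetilde\Psi(\chi')}{\widetilde\Psi(1)},\qquad \widehat a_0=\frac{\widetilde\Psi(\chi)-\widehat a_1\widetilde\Psi(\iota)}{\widetilde\Psi(1)},\qquad \widehat\chi^\perp=\chi-\widehat a_0-\widehat a_1\iota .$$
For $\chi_1,\chi_2\in C_c^\infty$, the corrected estimator is
$$\check m^{(\nu)}(x)=\widehat m^{(\nu)}(x)+h^{-\nu}\big\{\Psi_h(K_2,1)+\Psi_h(K_1,\widehat\chi_1^\perp,\widetilde Q)+\Psi_h(K_2,\widehat\chi_2^\perp,\widetilde Q)\big\},\tag{2.3}$$
where all averages on the right are taken over the remaining observations. When independence is not assumed, we take $\chi_1=\chi_2=0$. Estimators may be defined arbitrarily when a required inverse does not exist.

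## 3 Asymptotic efficiency

### 3.1 Conditions

**Condition O:**

(O1) $\phi_U(t)\ne0$ for all $t$, and $t^\beta\phi_U(t)\to c$ as $t\to+\infty$, for some $\beta>1$ and some complex $c\neq0$.

(O2) For some integer $k>\beta$, $f_U$ has $k$ continuous derivatives away from $0$, and $\int_{|u|>\varepsilon}(f_U^{(k)})^2/f_U<\infty$ for every $\varepsilon>0$, with $0/0=0$.

This condition holds for Laplace densities, their convolutions, and Gamma densities of shape greater than one. It implies that $f_U$ is bounded and uniformly continuous.

Fix a compact interval $I$ with $x$ in its interior, integers $0\le\nu\le p$ and $\gamma\ge1$, and constants $L,M>0$. Put
$$s=p+1,\qquad h=n^{-1/(2s+2\beta+1)},\qquad \varrho=\frac{s-\nu}{2s+2\beta+1}.$$
A constant factor in the bandwidth can be absorbed in the kernels.

The model $\mathcal P$ consists of the laws of $(X,Y)$ for which $|m^{(s)}|\le L$ and $|f_X^{(\gamma)}|\le M$ on $I$. These bounds mean that the preceding derivatives are Lipschitz. In the submodel $\mathcal P_{\rm ind}$, $\eta$ is independent of $X$. We set
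$$M_*=\infty\ \text{ if }\gamma<s,\qquad M_*=M\ \text{ if }\gamma=s,\qquad M_*=0\ \text{ if }\gamma>s.$$
Our bounds are local to a law $P_0\in\mathcal P$, with design density $f_0$ and regression function $m_0$. All population constants refer to $P_0$.

**Condition B:**

(B1) $f_0>0$ on $I$, and $EY^4<\infty$.

(B2) Given $X=u$, $Y$ has a density $q(u,y)$ with respect to a $\sigma$-finite measure $\mu$ that is not concentrated at one point. There is a function $q_->0$ such that $q(u,y)\ge q_-(y)$ for all $u\in I$.

For independent errors we also need the following condition. It holds for normal and logistic densities, and it implies (B2) with $\mu$ equal to Lebesgue measure.

**Condition N:** $P_0\in\mathcal P_{\rm ind}$, and $\eta$ has a positive, infinitely differentiable density $f_\eta$. For some $t_0>0$ and every $j\ge0$,
$$\int\frac{\sup_{|t|\le t_0}f_\eta^{(j)}(y+t)^2}{\inf_{|t|\le t_0}f_\eta(y+t)}\,dy<\infty .$$

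We write $P_n\to P_0$ if $P_n$ converges in total variation, $\sup_nE_nY^4<\infty$, and the corresponding $f_n$ and $m_n$ converge uniformly on $I$. Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$. A sequence of estimators $\widehat\theta_n$ has *margin* $r$ in a model if, for every sequence $P_n\to P_0$ in that model and for both signs,
$$\limsup_{n\to\infty}P_n\big[\pm\{\widehat\theta_n-m_n^{(\nu)}(x)\}>rn^{-\varrho}\big]\le\alpha .$$
Thus $\widehat\theta_n\pm rn^{-\varrho}$ is an honest confidence interval with error at most $\alpha$ in each tail. The *minimax margin* is the infimum of such $r$ over all estimators. As usual in local minimax theory, the estimators may be tuned to $P_0$; see also Section 4.1.

Let $\omega(y)=f_{W,Y}(x,y)$ and $\Omega(dy)=\omega(y)\mu(dy)$. For a vector $g$ of two functions, put $\Sigma(g)=\int (gg^\top)\{y-m_0(x)\}\,\Omega(dy)$. Taking $g^0=(\iota/f_0(x),1)^\top$ gives
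$$\Sigma_0=\Sigma(g^0)=f_W(x)\begin{pmatrix}(v+\Delta^2)/f_0^2(x)&\Delta/f_0(x)\\ \Delta/f_0(x)&1\end{pmatrix}.$$
Under Condition N, define
$$\psi(y)=\begin{pmatrix}-f_0(x)f_\eta'\{y-m_0(x)\}\\ f_\eta\{y-m_0(x)\}\end{pmatrix},\qquad \Sigma_1=\Big(\int\frac{\psi\psi^\top}{\omega}\,dy\Big)^{-1}.\tag{3.1}$$
The upper left entry of $\Sigma_0$ is $V_0$. We denote that of $\Sigma_1$ by $V_1$.

For a pair of functions $\delta=(\delta_1,\delta_2)$, let $\phi_\delta$ be the column of their Fourier transforms. For positive definite $\Sigma$, put
$$\|\delta\|_\Sigma^2=\frac1{2\pi|c|^2}\int|t|^{2\beta}\,\overline{\phi_\delta}^{\top}\Sigma\,\phi_\delta\,dt,\qquad \mathcal I_\Sigma(\delta)=\frac{|c|^2}{2\pi}\int|t|^{-2\beta}\,\overline{\phi_\delta}^{\top}\Sigma^{-1}\phi_\delta\,dt,$$
$$r(\Sigma,M_*)=\sup\big\{\delta_1^{(\nu)}(0):\ \delta_1,\delta_2\in C_c^\infty,\ |\delta_1^{(s)}|\le L,\ |\delta_2^{(s)}|\le M_*,\ \mathcal I_\Sigma(\delta)\le z^2\big\}.\tag{3.2}$$
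Finally, with $\|F\|_-^2=(2\pi)^{-1}\int|t|^{-2\beta}|\phi_F|^2$, let
$$\kappa=\sup\{F^{(\nu)}(0):F\in C_c^\infty,\ |F^{(s)}|\le1,\ \|F\|_-\le1\},\qquad R(V)=\kappa L^{1-2\varrho}\big(z^2V/|c|^2\big)^{\varrho}.$$
The constant $\kappa$ is positive and finite, and depends only on $s$, $\nu$ and $\beta$.

### 3.2 Asymptotic results

The first theorem describes the corrected estimator.

**Theorem 3.1.** *Assume Conditions B and O. Let $P_n\to P_0$ with all laws in $\mathcal P_{\rm ind}$, or with all laws in $\mathcal P$ and $\chi_1=\chi_2=0$. Then*
$$n^\varrho\{\check m^{(\nu)}(x)-m_n^{(\nu)}(x)\}-b_n\xrightarrow{\mathcal L}N\big(0,\|(K_1,K_2)\|^2_{\Sigma(g)}\big),$$
*where $g=g^0+(\chi_1^\perp,\chi_2^\perp)^\top$ and*
$$b_n=h^{-s}\Big\{\int K_1(u)m_n(x+hu)\,du-h^\nu m_n^{(\nu)}(x)+\int K_2(u)f_n(x+hu)\,du\Big\}.$$

When $K_2=0$, the asymptotic bias is that of the error-free local polynomial estimator, whatever the choice of $\chi_1$. Our main result says that no estimator improves on the family (2.3).

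**Theorem 3.2.** *Assume Conditions B and O.*

*(a) The minimax margin in $\mathcal P$ is $r(\Sigma_0,M_*)$.*

*(b) Under Condition N, the minimax margin in $\mathcal P_{\rm ind}$ is $r(\Sigma_1,M_*)$. It is unchanged if the density of $\eta$ is known.*

*In both cases, estimators of the form (2.3) have margins arbitrarily close to the bound.*

The next theorem evaluates the bound and compares it with the estimator of DFC.

**Theorem 3.3.** *(a) For positive definite $\Sigma$,*
$$R(\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22})=r(\Sigma,0)\le r(\Sigma,M_*)\le R(\Sigma_{11}).$$
*The last inequality is an equality if and only if $M_*\ge L|\Sigma_{12}|/\Sigma_{11}$.*

*(b) Under Conditions B and O, the infimum over $K$ of the margins of $\widehat m^{(\nu)}(x)$ is $R(V_0)$. This holds in $\mathcal P$ and, under Condition N, in $\mathcal P_{\rm ind}$.*

*(c) Under Conditions B and O, this infimum equals the minimax margin in $\mathcal P$ if and only if*
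$$M_*\ge\frac{L\,f_0(x)\,|\Delta|}{v+\Delta^2}.\tag{3.3}$$

**Remark 3.1.** *Twice differentiable designs.* DFC assume $\gamma=2$. For $p\ge2$, their estimator is therefore efficient in $\mathcal P$, up to the choice of kernel. For $p=1$ it is efficient if and only if (3.3) holds with $M_*=M$. For $p=0$ it is efficient if and only if $\Delta=0$.

**Remark 3.2.** *Sample sizes.* The half-length $R(V)n^{-\varrho}$ depends on $V$ and $n$ only through $V/n$. A ratio of variance factors is therefore a ratio of equivalent sample sizes, for every $\alpha$, $L$ and $\nu$. In $\mathcal P$ with $\gamma>s$, the estimator of DFC needs $1+\Delta^2/v$ times as many observations as an efficient one. In $\mathcal P_{\rm ind}$ the ratio is at least $V_0/V_1$, with equality if $\gamma<s$.

### 3.3 Behavior for normal regression errors

Without measurement error, least squares is the efficient score for normal errors. Contamination destroys this property.

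**Theorem 3.4.** *Assume Conditions B and O, and let $\eta\sim N(0,\sigma^2)$ be independent of $X$.*

*(a) We have $V_1<V_0$, unless $m_0(X)=m_0(x)$ almost surely given $W=x$.*

*(b) Suppose that $m_0$ is strictly monotone and is continuously differentiable near $x$, with $m_0'(x)\ne0$, and that $f_U(0)>0$. As $\sigma\to0$ with $f_0$, $m_0$ and $f_U$ fixed, $V_0$ tends to a positive limit, whereas*
$$V_1\sim\frac{4\sqrt\pi\,f_U(0)}{f_0(x)\,|m_0'(x)|}\,\sigma^3 .$$

Here $n\to\infty$ first. The order $\sigma^3$ does not conflict with the error-free order $\sigma^2$, because the rates in $n$ differ.

## 4 Generalizations

### 4.1 Choosing the score from the data

The variance reduction requires no knowledge of $P_0$. Fix linearly independent functions $\chi_{(1)},\dots,\chi_{(D)}\in C_c^\infty$, and put $\widehat\eta_i=Y_i-\widetilde Q(x)$. Let $\widehat\vartheta$ minimize
$$\sum_{i:\,|W_i-x|\le H}\Big\{\frac{\widehat\eta_i}{\widetilde\Psi(1)}+\sum_{j=1}^D\vartheta_j\widehat\chi_{(j)}^\perp(\widehat\eta_i)\Big\}^2 .$$
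Use (2.3) with $K_2=0$, $\chi_2=0$ and $\chi_1=\sum_j\widehat\vartheta_j\chi_{(j)}$.

**Proposition 4.1.** *Assume Conditions B, N and O, and let $P_n\to P_0$ in $\mathcal P_{\rm ind}$. This estimator is asymptotically normal, with the same asymptotic bias as $\widehat m^{(\nu)}(x)$. Its asymptotic variance is that of $\widehat m^{(\nu)}(x)$ multiplied by $V^{(D)}/V_0$, where $V^{(D)}\le V_0$. If the span of the sequence $\chi_{(1)},\chi_{(2)},\dots$ is uniformly dense in $C_c^\infty$, then $V^{(D)}\to V_1$ as $D\to\infty$.*

### 4.2 Discrete responses

The alternatives used to prove Theorem 3.2(a) have densities with respect to $P_0$ that tend uniformly to one. That result therefore remains true when the set of possible values of $Y$ is prescribed. In particular it covers binary regression with $0<m_0<1$ on $I$, where $v=P(Y=1\mid W=x)P(Y=0\mid W=x)$.

## 5 A numerical illustration

Example (ii) in Section 5 of DFC has $m_0(u)=2u\exp(-10u^4/81)$ and normal errors with $\sigma=0.2$. We read its design as the mixture density
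$$f_0(u)=0.15u^2\,1(|u|\le2)+0.1\cdot1(|u|\le1).$$
As in their Figure 1, $U$ is Laplace with $\operatorname{var}U=0.2\operatorname{var}X$. Thus $f_U(u)=\frac\theta2e^{-\theta|u|}$ with $\theta\approx2.2436$. Take $x=0$.

We have $m_0^2\ge3.12u^2$ for $|u|\le1$, and $m_0^2\ge2.57$ for $1\le|u|\le1.5$. Integrating these bounds gives
$$f_0^2(0)V_0\ge\int m_0^2f_0f_U>0.12 .$$

To bound $V_1$, take $G(t)=t\exp\{-t^2/(2\sigma^2)\}$, for which $EG(\eta)=0$ and $EG'(\eta)=2^{-3/2}$. By (A.3) below,
$$f_0^2(0)V_1\le8\int\Gamma(m_0)f_0f_U,\qquad \Gamma(d)=EG^2(\eta+d)=\frac{e^{-d^2/(3\sigma^2)}}{\sqrt3}\Big(\frac{\sigma^2}3+\frac{d^2}9\Big).$$
For $|u|\le1/2$ we have $f_0f_U\le0.113$ and $m_0'\ge1.92$. Since $\int\Gamma=\sqrt\pi\sigma^3/2$, this range contributes at most $4.2\times10^{-4}$ to the integral. On the rest of the support, $|m_0|\ge0.55$, so that $\Gamma(m_0)\le0.0022$, and $f_0f_U$ has mass below $0.066$ there. Hence $f_0^2(0)V_1<0.0046$, and
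$$V_0/V_1>25 .$$

This compares asymptotic variances; we have not run simulations. The approximation should be expected to be accurate only when the kernel window is narrow compared with $\sigma/|m_0'(x)|$.

## 6 Concluding Remarks

For ordinary smooth errors, the variance found by DFC cannot be improved when the design is rough and only the conditional mean is modeled. Smoothness of the design removes the squared naive bias from that variance. Independence of the regression errors can reduce it by an arbitrarily large factor. Each gain rests on the corresponding assumption, and Theorem 3.2(a) shows that it cannot be obtained uniformly without it. We have not treated boundary points, unknown measurement error densities, or the exact constant under squared error loss.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.

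Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.*, **15**, 513–540.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I. *Theory Probab. Appl.*, **52**, 24–39.

Comte, F. and Taupin, M.-L. (2007). Nonparametric estimation of the regression function in an errors-in-variables model. *Statist. Sinica*, **17**, 1065–1090.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, **104**, 348–359.

Delaigle, A. and Hall, P. (2006). On optimal kernel choice for deconvolution. *Statist. Probab. Lett.*, **76**, 1594–1602.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.*, **20**, 944–970.

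Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, **21**, 196–216.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

Huang, X. and Zhou, H. (2017). An alternative local polynomial estimator for the error-in-variables problem. *J. Nonparam. Statist.*, **29**, 301–325.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371–413.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika*, **77**, 127–137.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, **18**, 4335–4358.

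Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika*, **91**, 835–848.

Wright, E. M. (1959). Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *Amer. Math. Monthly*, **66**, 199–201.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

Zhou, H. and Huang, X. (2016). Nonparametric modal regression in the presence of measurement error. *Electron. J. Statist.*, **10**, 3579–3620.

## A Appendix

We give the main proofs first, followed by three lemmas on which they rely. Throughout, $x=0$ and $C$ is a generic constant. We put $c(t)=c$ for $t>0$ and $c(t)=\bar c$ for $t<0$. A function has *$j$ vanishing moments* if its moments of order less than $j$ are zero.

For $K_1\in\mathcal K_1$ and $K_2\in\mathcal K_2$, define
$$B_1(K_1)=\sup_{|F^{(s)}|\le1}\Big|\int K_1F-F^{(\nu)}(0)\Big|,\qquad B_2(K_2)=\sup_{|F^{(s)}|\le1}\Big|\int K_2F\Big| .$$
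For $N\in C_c^\infty$, Taylor's formula gives a bounded, compactly supported function $\Pi_N$, linear in $N$, such that $\int N(F-T)=\int\Pi_NF^{(s)}$. Here $T$ is the Taylor polynomial of $F$ of degree $p$ at $0$. Thus $B_j(K_j)=\int|\Pi_{K_j}|$.

We also note that $P(|U|\le\varepsilon)>0$ for every $\varepsilon>0$. Otherwise (O2) would give $f_U^{(k)}\in L^1$ and $\phi_U(t)=O(|t|^{-k})$, contradicting (O1). It follows that $\omega\ge q_-/C$, so $\Sigma_0$ is positive definite. In the same way, Condition N makes the integral in (3.1) finite. That integral is positive definite because $f_\eta$ and $f_\eta'$ are linearly independent.

### A.1 Proofs of the results of Sections 3 and 4

**Proof of Theorem 3.1.** Let $T_n$ be the Taylor polynomial of $m_n$ of degree $p$ at $0$. Its coefficients are bounded, because $m_n$ and $m_n^{(s)}$ are bounded on $I$. By (2.2), the vector with entries $h^j(\widehat Q-T_n)^{(j)}(0)/j!$ equals
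$$\{\Psi_h(u^{j+l}K,1)\}_{j,l}^{-1}\ \{\Psi_h(u^jK,\iota,T_n)\}_j .$$
By Lemma A.1, the matrix being inverted tends in probability to $f_0(0)S$, and the vector is $O_P(h^s)$. Therefore
$$n^\varrho\{\widehat m^{(\nu)}(0)-m_n^{(\nu)}(0)\}=h^{-s}\Psi_h(K_1,\iota,T_n)/f_0(0)+o_P(1).\tag{A.1}$$
The expectations of this leading term and of $h^{-s}\Psi_h(K_2,1)$ add up to $b_n+o(1)$.

Now suppose that the laws lie in $\mathcal P_{\rm ind}$. On the two subsamples, Lemma A.1 gives stochastic errors of order $(nH^{2\beta+1}/\ln n)^{-1/2}=o(h^s)$. Also $H^{2s}=o(h^s)$. The preceding argument shows that $\widetilde Q$ has coefficients bounded in probability, and that $m_n-\widetilde Q=O_P(H^s)$ uniformly on $[-CH,CH]$.

Put $a_0=E_n\chi(\eta)$ and $a_1=E_n\chi'(\eta)$. Both converge to their values under $P_0$, as one sees by conditioning on $X\in I$. Uniformly on $[-CH,CH]$,
$$E_n\big[\chi\{Y-\widetilde Q(u)\}\mid X=u,\widetilde Q\big]=a_0+a_1(m_n-\widetilde Q)(u)+O_P(H^{2s}).\tag{A.2}$$
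It follows that
$$\widetilde\Psi(\iota)=O_P(H^s),\qquad \widetilde\Psi(\chi')=a_1\widetilde\Psi(1)+O_P(H^s),\qquad \widetilde\Psi(\chi)=a_0\widetilde\Psi(1)+a_1\widetilde\Psi(\iota)+o_P(h^s).$$
Since $\widetilde\Psi(1)\to f_0(0)$, we obtain $\widehat a_1=a_1+O_P(H^s)$ and $\widehat a_0=a_0+o_P(h^s)$. By (A.2) again, the conditional mean of $\Psi_h(N,\widehat\chi^\perp,\widetilde Q)$ given the two subsamples is $o_P(h^s)$.

Apply Lemma A.1 on the main sample to (A.1) and to each of $\Psi_h(K_j,1)$, $\Psi_h(K_j,\iota,\widetilde Q)$ and $\Psi_h(K_j,\chi_j,\widetilde Q)$. The centered terms combine into the sums of that lemma for $(K_1,g_1)$ and $(K_2,g_2)$. Plancherel's theorem gives the stated variance. $\square$

**Proof of Theorem 3.2: attainability.** We have
$$|b_n|\le LB_1(K_1)+M_*B_2(K_2)+o(1),$$
with $\infty\cdot0=0$. When $\gamma>s$, this uses the fact that the term in $K_2$ is $O(h^{\gamma-s})$. By Theorem 3.1, the estimator (2.3) has margin $LB_1+M_*B_2+z\|(K_1,K_2)\|_{\Sigma(g)}$. In view of Lemma A.2, two approximations remain.

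First, every member of $\mathcal K_1$ can be approximated by equivalent kernels. If $K\in\mathcal K_1$ and $S$ is nonsingular, then $Se_1=\nu!\,e_{\nu+1}$, so $K_1=K$. On $\mathcal K_1$, $\det S$ is a polynomial in the moments of orders $p+1,\dots,2p$. It is not the zero polynomial. Indeed, set the moment of order $p+\nu+1$ equal to one if $\nu<p$, and the other free moments to zero; then $S$ has exactly one nonzero entry in each row and column. Adding arbitrarily small multiples of fixed functions in $C_c^\infty$ therefore makes $S$ nonsingular. This proves attainability in (a).

Second, for (b), regard scores as functions of $y$ and put $g^*=\Sigma_1\psi/\omega$. Then $\Sigma(g^*)=\Sigma_1$, and both $\int g^*\psi^\top$ and $\int g^0\psi^\top$ are the identity matrix. The maps $\chi\mapsto E\chi(\eta)$ and $\chi\mapsto E\chi'(\eta)=-\int\chi f_\eta'$ extend continuously to $L^2(\Omega)$, and they vanish on the components of $g^*-g^0$. Let $\chi_j\in C_c^\infty$ tend to $g_j^*-g_j^0$ in $L^2(\Omega)$. Then $\chi_j^\perp$ has the same limit, so $\Sigma(g)\to\Sigma_1$.

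For later use, orthogonality also shows that every scalar $G\in L^2(\Omega)$ with $\int G\psi^\top=(1,0)$ satisfies
$$\int G^2\,d\Omega=V_1+\int(G-g_1^*)^2\,d\Omega .\tag{A.3}$$
This completes the proof of attainability. $\square$

**Proof of Theorem 3.2: lower bound.** Let $\Sigma=\Sigma_0$ in case (a) and $\Sigma=\Sigma_1$ in case (b). Fix $r<r(\Sigma,M_*)$, and let $j_0$ be the largest odd integer with $(j_0-1)s\le\beta$. By Lemmas A.2 and A.3, there is a pair $\delta$ in $C_c^\infty$, supported in some $[-A,A]$, with the following properties:

- it obeys the derivative bounds in (3.2);
- $\delta_1^{(\nu)}(0)>r$ and $\mathcal I_\Sigma(\delta)<z^2$;
- $\delta_1^j$ and $\delta_1^{j-1}\delta_2$ have $2k$ vanishing moments for every odd $j\le j_0$.

*(i) Laws with prescribed design and regression function.* Let $f$ be a density and $m$ a function, equal to $f_0$ and $m_0$ outside $I$ and uniformly close to them on $I$. In case (b), let $P[f,m]$ be the law of $(X,m(X)+\eta)$, where $X\sim f$ and $\eta\sim f_\eta$ are independent.

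In case (a), let $E=\{y:|y|\le\ell,\ \omega(y)\le\ell q_-(y)\}$, and let $\Sigma_E$ be the integral defining $\Sigma_0$, restricted to $E$. Take $\ell$ so large that $\mathcal I_{\Sigma_E}(\delta)<z^2$. For this case only, define
$$\psi(y)=\Sigma_E^{-1}g^0\{y-m_0(0)\}\,\omega(y)1_E(y).$$
Then $|\psi|\le Cq_-$, the matrix $\int\psi\, g^{0\top}d\mu$ is the identity, and $\int\psi\psi^\top/\omega\,d\mu=\Sigma_E^{-1}$. Let $P[f,m]$ have density
$$f_0(u)q(u,y)+\frac{\{m(u)-m_0(0)\}f(u)-\{m_0(u)-m_0(0)\}f_0(u)}{f_0(0)}\,\psi_1(y)+\{f(u)-f_0(u)\}\psi_2(y).$$
This is a probability density, with design $f$ and regression function $m$. Its ratio to the density of $P_0$ is uniformly close to one.

*(ii) The two alternatives.* Define $\widetilde m$ on $I$ by $\widetilde m^{(s)}=m_0^{(s)}1(|u|>Ah)$, keeping the lower derivatives of $m_0$ at $0$. Define $\widetilde f$ in the same way with $\gamma$ in place of $s$, and add a constant on $I$ to restore total mass one. Leave both functions unchanged outside $I$. They differ from $m_0$ and $f_0$ by $O(h)$, and on $[-Ah,Ah]$ they are polynomials with bounded coefficients. Put
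$$m_\pm=\widetilde m\pm h^s\delta_1(\cdot/h),\qquad f_\pm=\widetilde f\pm h^s\delta_2(\cdot/h),\qquad P_\pm=P[f_\pm,m_\pm].$$
For large $n$, both laws lie in the model, in each of the three cases for $M_*$. Moreover $P_\pm\to P_0$.

Let $d_n(u,y)$ be half the difference of their densities. It vanishes for $|u|>Ah$. We claim that
$$h^{-s}d_n(u,y)=\sum_{j=1}^2\delta_j(u/h)\psi_j(y)+\sum_i\zeta_i(u/h)\,\epsilon_{ni}(y)+\rho_n(u,y).\tag{A.4}$$
Here the second sum is finite, each $\zeta_i\in C_c^\infty$ is supported in $[-A,A]$ and has $k$ vanishing moments, and
$$|\epsilon_{ni}|\le o(1)F_+,\qquad |\rho_n|\le o(h^\beta)F_+(y)\,1(|u|\le Ah).$$
The envelope $F_+$ also bounds $|\psi|/C$, and $\int F_+^2/F_-\,d\mu<\infty$. In case (a) we take $F_+=F_-=q_-$. In case (b), $F_+$ is a finite sum of the local suprema of $|f_\eta^{(j)}|$ in Condition N, and $F_-$ is the local infimum of $f_\eta$, all evaluated at $y-m_0(0)$.

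In case (a), $h^{-s}d_n$ equals
$$\big[\delta_1\widetilde f+\delta_2\{\widetilde m-m_0(0)\}\big]\psi_1/f_0(0)+\delta_2\psi_2,$$
with $\delta_1$ and $\delta_2$ evaluated at $u/h$. Expanding $\widetilde f$ and $\widetilde m$ in powers of $u$, with remainder $O(h^k)$, gives (A.4).

In case (b), $d_n$ is the odd part in $t$ of $(\widetilde f+t\delta_2)f_\eta(y-\widetilde m-t\delta_1)$, evaluated at $t=h^s$. Expand it through order $j_0$ in $t$. The remainder is $O(h^{(j_0+2)s}F_+)$, and $(j_0+1)s>\beta$. The terms retained are multiples of $\delta_1^j$ and $\delta_1^{j-1}\delta_2$ with $j$ odd. Expanding their coefficients in powers of $u$, with remainder $O(h^kF_+)$, again gives (A.4).

*(iii) The information.* Write the two densities of $(W,Y)$ as $\bar p_n(1\pm\xi_n)$, so that $\bar p_n\xi_n=d_n(\cdot,y)*f_U$. For a small fixed $\varepsilon>0$,
$$\bar p_n(w,y)\ge C^{-1}F_-(y)\int_{|u|\le2\varepsilon}f_U(w-u)\,du .\tag{A.5}$$
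The last integral is bounded below for $|w|\le\varepsilon$. Also, $\bar p_n(hw,y)\to\omega(y)$ for every $w$ and almost every $y$.

We measure the terms of (A.4), after convolution with $f_U$, in $L^2(1/\bar p_n)$. The normalizing factor is $nh^{2s}=h^{-2\beta-1}$. By the Cauchy–Schwarz inequality and (A.5), the term $\rho_n$ has squared norm at most $C\iint\rho_n^2/F_-=o(h^{2\beta+1})$.

Now let $\zeta$ be one of the $\delta_j$ or $\zeta_i$. It is the $k$th derivative of a smooth function supported in $[-A,A]$. Integration by parts gives, for $|w|>\varepsilon$,
$$|\zeta(\cdot/h)*f_U(w)|\le Ch^k\int_{|u|\le Ah}|f_U^{(k)}(w-u)|\,du .$$
By the Cauchy–Schwarz inequality, (A.5) and (O2), the region $|w|>\varepsilon$ therefore contributes $O(h^{2k+1})=o(h^{2\beta+1})$ to the squared norm.

On the other hand, $w\mapsto h^{-\beta}\{\zeta(\cdot/h)*f_U\}(hw)$ has Fourier transform $h^{-\beta}\phi_\zeta(t)\phi_U(t/h)$. By dominated convergence, it tends in $L^2$ to the function $\mathcal T\zeta$ whose transform is $c(t)|t|^{-\beta}\phi_\zeta(t)$. Using (A.5) for domination on $|w|\le\varepsilon$, we conclude that
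$$\big\{(nh\bar p_n)^{1/2}\xi_n\big\}(hw,y)\ \longrightarrow\ \frac{\mathcal T\delta_1(w)\psi_1(y)+\mathcal T\delta_2(w)\psi_2(y)}{\omega^{1/2}(y)}\quad\text{in }L^2(dw\times\mu).\tag{A.6}$$
The squared norm $\varsigma^2$ of the limit is $\mathcal I_{\Sigma_E}(\delta)$ in case (a) and $\mathcal I_{\Sigma_1}(\delta)$ in case (b). In both cases $\varsigma<z$.

*(iv) Conclusion.* Under $\bar p_n$, the variable $\xi_n(W,Y)$ has mean zero and $nE\xi_n^2\to\varsigma^2$. Since $nh\to\infty$, (A.6) also gives Lindeberg's condition. Hence $\sum_i\xi_n(W_i,Y_i)$ converges in law to $\varsigma Z$, with $Z$ standard normal, and
$$\sum_i\log\{1\pm\xi_n(W_i,Y_i)\}=\pm\sum_i\xi_n(W_i,Y_i)-\varsigma^2/2+o_P(1).$$
The sum of the two error probabilities of any test between $P_+$ and $P_-$ is at least the expectation of the smaller of these two likelihood ratios. By Fatou's lemma, its lower limit is at least
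$$Ee^{-\varsigma|Z|-\varsigma^2/2}=2\Phi(-\varsigma)>2\alpha .$$
Suppose that $\widehat\theta_n$ had margin $r$. Since $m_\pm^{(\nu)}(0)=\widetilde m^{(\nu)}(0)\pm n^{-\varrho}\delta_1^{(\nu)}(0)$, comparing $\widehat\theta_n$ with $\widetilde m^{(\nu)}(0)$ would give a test with both errors at most $\alpha+o(1)$. This is a contradiction. In case (b), both alternatives have error density $f_\eta$, so the bound also holds when $f_\eta$ is known. $\square$

**Proof of Theorem 3.3.** (a) With $\lambda=\Sigma_{12}/\Sigma_{11}$, we have
$$\mathcal I_\Sigma(\delta)=|c|^2\big\{\|\delta_1\|_-^2/\Sigma_{11}+(\Sigma^{-1})_{22}\|\delta_2-\lambda\delta_1\|_-^2\big\}.\tag{A.7}$$
Writing $\delta_1=L\tau^sF(\cdot/\tau)$ shows that the supremum of $\delta_1^{(\nu)}(0)$, subject to $|\delta_1^{(s)}|\le L$ and $|c|^2\|\delta_1\|_-^2\le z^2V$, is $R(V)$. Thus $r(\Sigma,M_*)\le R(\Sigma_{11})$. Equality holds when the choice $\delta_2=\lambda\delta_1$ is allowed, that is, when $M_*\ge|\lambda|L$. If $M_*=0$, then $\delta_2=0$ and the effective variance is $1/(\Sigma^{-1})_{11}$, which gives the stated value.

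Conversely, suppose that $r(\Sigma,M_*)=R(\Sigma_{11})$, and take the maximizer given by Lemma A.2. Since $R$ is strictly increasing in both $L$ and $V$, we must have $\|\delta_1^{(s)}\|_\infty=L$ and $|c|^2\|\delta_1\|_-^2=z^2\Sigma_{11}$. Then (A.7) forces $\delta_2=\lambda\delta_1$, so $M_*\ge|\lambda|L$.

(b) By Theorem 3.1, $\widehat m^{(\nu)}(0)$ has margin $LB_1(K_1)+z\|(K_1,0)\|_{\Sigma_0}$; using the full sample makes no asymptotic difference. It has no smaller margin. To see this, replace $m_0^{(s)}$ by $L\operatorname{sign}\Pi_{K_1}(\cdot/h)$ on an interval $[-Ah,Ah]$ containing the support of $K_1(\cdot/h)$, and call the result $m_n$. The laws $P[f_0,m_n]$ converge to $P_0$ and have $b_n=LB_1(K_1)$. By Lemma A.2 and the approximation by equivalent kernels above, the infimum over $K$ is $r(\Sigma_0,\infty)=R(V_0)$.

(c) Combine (a) and (b) with Theorem 3.2(a). $\square$

**Proof of Theorem 3.4.** (a) By (A.3), $V_1\le V_0$, with equality only if $g_1^0=g_1^*$. For normal errors, equality means that $t\,\omega\{m_0(0)+t\}=(a t+a')f_\eta(t)$ for some constants $a$ and $a'$. By continuity $a'=0$, so $\omega\{m_0(0)+\cdot\}$ is proportional to $f_\eta$. Up to the factor $f_W(0)$, this function is the convolution of $f_\eta$ with the law of $m_0(X)-m_0(0)$ given $W=0$. Taking characteristic functions shows that this law is the point mass at zero.

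(b) Let $\varphi$ be the standard normal density, and put $\omega_0=f_0(0)f_U(0)/|m_0'(0)|$. The change of variables $t=\{m_0(u)-m_0(0)\}/\sigma$ near $u=0$ shows that $\omega\{m_0(0)+\sigma y\}\to\omega_0$ for each $y$. By monotonicity, the other values of $u$ contribute $o(1)$. The same change of variables gives
$$\omega\{m_0(0)+\sigma y\}\ge C^{-1}\int_{-1}^1\varphi(y-t)\,dt\ge C^{-1}\varphi(y).$$
Put $J=\Sigma_1^{-1}$. Dominated convergence now yields
$$\sigma^3J_{11}\to\frac{f_0^2(0)}{\omega_0}\int(\varphi')^2,\qquad \sigma^2J_{12}\to0,\qquad \sigma J_{22}\to\frac1{\omega_0}\int\varphi^2 .$$
Since $V_1=(J_{11}-J_{12}^2/J_{22})^{-1}$ and $\int(\varphi')^2=1/(4\sqrt\pi)$, the formula follows. Finally, $f_0^2(0)V_0$ tends to $\int\{m_0(u)-m_0(0)\}^2f_0(u)f_U(-u)\,du>0$. $\square$

**Proof of Proposition 4.1.** Let $G$ and $G'$ be any of $1$, $\iota$ and the $\chi_{(j)}$. By Chebyshev's inequality,
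$$\frac1{2nH}\sum_{|W_i|\le H}(GG')\{Y_i-m_0(0)\}\ \longrightarrow\ \int (GG')\{y-m_0(0)\}\,\Omega(dy)$$
in probability. Since these functions are Lipschitz, replacing $m_0(0)$ by $\widetilde Q(0)$ does not change the limit. The $\chi_{(j)}^\perp$ are linearly independent in $L^2(\Omega)$, because $\omega>0$ and a compactly supported affine function is zero. Hence $\widehat\vartheta$ converges in probability to the minimizer of $\int(g_1^0+\sum_j\vartheta_j\chi_{(j)}^\perp)^2d\Omega$. The minimum, $V^{(D)}$, is at most $V_0$.

Each term $\Psi_h(K_1,\widehat\chi_{(j)}^\perp,\widetilde Q)$ is $O_P(h^s)$. We may therefore replace $\widehat\vartheta$ by its limit and apply Theorem 3.1. The last assertion follows from (A.3) and the approximation of $g^*$ given before it. $\square$

### A.2 Lemmas

**Lemma A.1.** *Assume (O1) and let $P_n\to P_0$. Compute $\Psi_b$ from $n'$ observations, where $b\to0$ and $n'b\to\infty$. Let $g$ have bounded derivatives of all positive orders. Let $Q$ be a polynomial of degree $p$, independent of these observations, with coefficients $O_P(1)$ and with $Q(0)\to m_0(0)$ in probability. Then*
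$$(n'b^{2\beta+1})^{1/2}\big[\Psi_b(N,g,Q)-E_n\{\Psi_b(N,g,Q)\mid Q\}\big]=(n'b)^{-1/2}\sum_i(Z_i-E_nZ_i)+o_P(1),$$
*where $Z_i=\mathcal DN(W_i/b)\,g\{Y_i-m_0(0)\}$ and $\mathcal DN$ has Fourier transform $|t|^\beta\phi_N(t)/c(-t)$. Finitely many such sums are jointly asymptotically normal. The limiting covariance of the sums for $(N,g)$ and $(\widetilde N,\widetilde g)$ is $\int\mathcal DN\,\mathcal D\widetilde N\cdot\int (g\widetilde g)\{y-m_0(0)\}\,\Omega(dy)$.*

*Proof.* Condition on $Q$. The $i$th summand in (2.1) is $b^{-\beta-1}\zeta(W_i/b,Y_i)$. Here $\zeta(\cdot,y)$ is obtained by applying the Fourier multiplier $b^\beta/\phi_U(-t/b)$ to the function $u\mapsto N(u)g\{y-Q(bu)\}$. The multiplier is bounded by $C(1+|t|)^\beta$ and converges to $|t|^\beta/c(-t)$. The function differs from $N(u)g\{y-m_0(0)\}$ by $o_P(1)$, together with each of its derivatives, uniformly in $u$ and $y$. Hence
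$$\big\|\zeta(\cdot,y)-g\{y-m_0(0)\}\,\mathcal DN\big\|_2\le o_P(1)(1+|y|).$$
Given $Y$, the density of $W$ is bounded by $\|f_U\|_\infty$. Replacing $\zeta(W_i/b,Y_i)$ by $Z_i$ therefore causes an error whose second moment is $o_P(b)$. This proves the expansion.

The transform of $\mathcal DN$ is integrable, and both it and its derivative are square integrable. So $\mathcal DN$ is bounded and integrable, which gives $E_nZ_i=O(b)$ and $E_nZ_i^4=O(b)$. Moreover,
$$b^{-1}E_nZ_i\widetilde Z_i=\int\mathcal DN(w)\,\mathcal D\widetilde N(w)\,E_n\big[f_U(bw-X)(g\widetilde g)\{Y-m_0(0)\}\big]\,dw .$$
This converges to the stated limit, by uniform continuity of $f_U$, convergence in total variation and the fourth moment bound. Lyapounov's theorem completes the proof. $\square$

**Lemma A.2.** *For positive definite $\Sigma$,*
$$r(\Sigma,M_*)=\inf_{K_1\in\mathcal K_1,\,K_2\in\mathcal K_2}\big\{LB_1(K_1)+M_*B_2(K_2)+z\|(K_1,K_2)\|_\Sigma\big\},$$
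*where $K_2=0$ if $M_*=\infty$. The supremum (3.2) is unchanged if both functions must have $2k$ vanishing moments. It is also unchanged, and is attained, if $\delta$ ranges over the space $\mathcal H$ of pairs of real tempered distributions whose transforms are functions with $\mathcal I_\Sigma(\delta)<\infty$.*

*Proof.* Denote the infimum by $r$. Under the pairing $\int K_1\delta_1+\int K_2\delta_2$, the space $\mathcal H$ with norm $\mathcal I_\Sigma^{1/2}$ is dual to $(C_c^\infty)^2$ with norm $\|\cdot\|_\Sigma$. For any $\delta\in\mathcal H$ obeying the constraints, the identity
$$\delta_1^{(\nu)}(0)=\Big\{\delta_1^{(\nu)}(0)-\int K_1\delta_1\Big\}-\int K_2\delta_2+\Big(\int K_1\delta_1+\int K_2\delta_2\Big)$$
shows that $\delta_1^{(\nu)}(0)\le r$.

For the converse, consider the vector space of pairs $(N_1,N_2)$ in which $N_2\in\mathcal K_2$ and $N_1\in C_c^\infty$ satisfies $\int u^lN_1=\theta\,\nu!\,1(l=\nu)$ for $l\le p$ and some real $\theta$. On this space, the linear functional $r\theta$ is dominated by
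$$L\|\Pi_{N_1}\|_1+M_*\|\Pi_{N_2}\|_1+z\|(N_1,N_2)\|_\Sigma .$$
By the Hahn–Banach theorem, there are functions $F_1,F_2$ with $|F_1|\le L$ and $|F_2|\le M_*$, and a pair $\delta\in\mathcal H$ with $\mathcal I_\Sigma(\delta)\le z^2$, such that
$$r\theta=\sum_{j=1}^2\Big(\int N_j\delta_j-\int\Pi_{N_j}F_j\Big).$$
Letting $N_1$ range over $s$th derivatives of functions in $C_c^\infty$, with $N_2=0$, gives $\delta_1^{(s)}=F_1$. In the same way, $\delta_2^{(s)}=F_2$ if $0<M_*<\infty$. If $M_*=0$ we obtain $\delta_2^{(\gamma)}=0$, and hence $\delta_2=0$, because its transform is a function. If $M_*=\infty$ there is no constraint on $\delta_2$. Taking $\theta=1$ and $N_2=0$ now gives $\delta_1^{(\nu)}(0)=r$.

It remains to approximate this pair, which we do in three steps.

1. Convolve it with a nonnegative Schwartz approximate identity whose transform has compact support. This preserves the constraints and changes $\delta_1^{(\nu)}(0)$ arbitrarily little.
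2. Approximate the result in $\mathcal H$ by pairs whose transforms are smooth and supported in a fixed bounded set, away from the origin. All derivatives then converge uniformly.
3. Each new component is the $(2k)$th derivative of a Schwartz function. Cut that function off smoothly at a large distance. This gives components in $C_c^\infty$ with $2k$ vanishing moments, and the error tends to zero both in $\mathcal H$ and uniformly with all derivatives.

Multiplication by a number slightly below one restores the constraints. If $M_*=0$, the second component is kept equal to zero throughout. $\square$

The last lemma prevents nonlinear terms in the perturbation of $m$ from carrying information. It is needed only when $\beta\ge2s$.

**Lemma A.3.** *Let $\delta_1,\delta_2\in C_c^\infty$ have $2k$ vanishing moments and obey the derivative bounds in (3.2). One can modify them away from the origin, preserving these properties and changing $\mathcal I_\Sigma$ arbitrarily little, so that $\delta_1^j$ and $\delta_1^{j-1}\delta_2$ have $2k$ vanishing moments for every odd $j$ with $(j-1)s\le\beta$.*

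*Proof.* We treat $j=3,5,\dots$ in turn. First we construct $F\in C_c^\infty$, supported in $(0,1)$, such that $\int F^j\ne0$ and $F^i$ has $2k$ vanishing moments for every odd $i<j$.

By nonsingularity of the Vandermonde matrix, there are integers $n_t$, $1\le t\le(j+1)/2$, such that $\sum_tn_tt^i$ vanishes for odd $i<j$ but not for $i=j$. List the number $t\operatorname{sign}(n_t)$ exactly $|n_t|$ times, for each $t$, to obtain $t_1,\dots,t_d$. Prouhet's theorem (Wright, 1959) states that $\{0,\dots,d^{2k}-1\}$ can be split into $d$ classes having equal power sums of every order less than $2k$. Fix a nonzero smooth bump $F_0\ge0$ supported in $(0,1)$, and place $t_lF_0(\cdot-a)$ at each integer $a$ of the $l$th class. The sum of these bumps, rescaled to $(0,1)$, is the required $F$.

For a large integer $T$, put $\Lambda=T^{js+1}$. For $1\le i\le2k$, let $G_i$ be the sum of those translates of $T^{-s}F(T\,\cdot)$ by multiples of $1/T$ that lie in $[i\Lambda,(i+1)\Lambda]$. As $T\to\infty$,
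$$\Lambda^{-l}\int u^lG_i^j\,du=T\Big\{\int F^j\cdot\int_i^{i+1}u^l\,du+o(1)\Big\},\qquad 0\le l<2k .$$
The matrix of the integrals $\int_i^{i+1}u^l\,du$ is nonsingular, since a polynomial of degree less than $2k$ cannot integrate to zero over $2k$ disjoint intervals unless it vanishes. As $j$ is odd, there are therefore coefficients $\tau_i=o(1)$ for which $G=\sum_i\tau_iG_i$ gives the first $2k$ moments of $G^j$ any fixed prescribed values. The lower odd powers of $G$ have $2k$ vanishing moments, and $\|G^{(s)}\|_\infty=o(1)$.

We have $\|G\|_2^2=O(T^{-2s}\Lambda)$, and $G$ is the $k$th derivative of a function with squared $L^2$ norm $O(T^{-2s-2k}\Lambda)$. Hölder's inequality in the Fourier domain gives
$$\|G\|_-^2=O(T^{-2s-2\beta}\Lambda)=O(T^{(j-2)s+1-2\beta})=o(1).$$
For large $T$, the support of $G$ is disjoint from that of $\delta$. Add such a pair $(G,G)$ to $\delta$ so as to cancel the moments of $\delta_1^{j-1}\delta_2$, omitting this step if $\delta_2=0$. Then, with a larger $T$, add a pair $(G,0)$ to cancel the moments of $\delta_1^j$. Neither step disturbs the conditions already obtained. $\square$
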